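# Diophantine analysis of Bayesian data clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the number of clusters $K$ in model-based Bayesian clustering, with a uniform prior on $K$ and a uniform prior on partitions given $K$. The data are $N$ independent samples from a fixed mixture of $L\ge2$ Gaussians. For a known common covariance and mixing proportions that are not all rational, we prove that the posterior solves an explicit problem of Diophantine approximation, and we obtain the leading correction to the free energy with its exact constant. For almost all proportions the posterior has $N^{\gamma+o(1)}$ clusters, where $\gamma=(L-1)/(3L-1)$. For two clusters in the golden ratio it concentrates on Fibonacci numbers. For proportions drawn from a density it concentrates on a single value of $K$, which after division by $(N/\log N)^\gamma$ converges in law to a functional of a random lattice. When the covariances are also inferred, the number of clusters is at most a power of $\log N$, and for almost all proportions it is at least a smaller power of $\log N$.

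## 1. Introduction

Model-based Bayesian clustering infers the number of clusters together with the partition of the data. Mozeika and Coolen [1], building on [2, 3], treat this problem as a disordered system whose states are partitions. Their default prior takes $K$ uniform on $\{1,\dots,N\}$ and the partition uniform given $K$. They compute the free energy density by the replica method, for fixed $K$ and $N\to\infty$, and they test the theory on samples that are split equally between the true clusters.

We ask what their posterior $P(K|X)$ does when the true clusters have unequal sizes. The clusters of a uniformly random partition are nearly equal in size, so the prior favours mixtures in which every weight is $1/K$. Such a mixture can reproduce the proportions $(2/3,1/3)$ by using one component twice. Irrational proportions can only be approximated, and better approximations need more clusters. The gain and the cost both turn out to be sub-extensive, so the free energy density cannot decide between them.

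For other priors much is known. With a prior on $K$ and Dirichlet weights, the posterior of $K$ is consistent in well specified identifiable mixtures [4, 5]. Dirichlet and Pitman–Yor process mixtures are inconsistent for the number of clusters [6], and logarithmic growth has recently been established for the Dirichlet process [7]. The closest result to ours is that of Cai, Campbell and Broderick [8]. They show, without a rate, that the posterior of $K$ diverges when the component family is misspecified. Here the component family is correct, and the obstruction is arithmetic. Its qualitative form appears in work of Kane [9, Proposition 8], who notes that a two-point measure with irrational weights has no equal-weight quadrature of degree four. We know of no earlier determination of the growth rate or the limit law of $K$ for the prior of [1].

In this paper we solve the problem for Gaussian clusters with a known common covariance and proportions $w=(w_1,\dots,w_L)$ that are not all rational. The posterior places $k_\nu$ nearly identical components at the $\nu$th true centre, where the integer vector $k$ asymptotically minimises
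$$
\frac N2\,J\Big(\frac kK-w\Big)+\frac d4\,K\log\frac NK,\qquad K=k_1+\dots+k_L .
$$
Here $d$ is the dimension and $J$ is an explicit function comparable to the squared norm (Theorem 1). From this we derive the exponent $\gamma$ for almost all $w$ (Theorem 2), the role of continued fractions when $L=2$ (Theorem 3), and a limit law for random $w$ (Theorem 4). For unknown covariances we prove a polylogarithmic upper bound on $K$, and a polylogarithmic lower bound under a weak Diophantine condition (Theorem 5).

The proofs do not use replicas. They follow the method of tests and prior mass [10], with the constants tracked exactly. The second-order expansion of an overfitted mixture goes back to Chen [11], and the use of a non-negative function vanishing at the true atoms is familiar from the method of moments [12].

## 2. Model of the data and posterior number of clusters

The sample $X=(x_1,\dots,x_N)$ consists of the first $N$ terms of an independent sequence in $\mathbb R^d$ with density
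$$
q(x)=\sum_{\nu=1}^L w_\nu P(x|\theta^*_\nu). \tag{1}
$$
Here $L\ge2$, the $\theta_\nu^*$ are distinct, and the $w_\nu>0$ sum to one. We call $w$ *irrational* if at least one entry is irrational. We consider two families of components.

* *Known covariance.* After a linear change of coordinates, $P(x|\theta)=\mathcal N(x|\theta,I)$ with $\theta\in\Theta=\mathbb R^d$.
* *Unknown covariances.* Now $P(x|\theta)=\mathcal N(x|m,\Sigma)$ with $\theta=(m,\Sigma)\in\Theta=\mathbb R^d\times\{\Sigma\succ0\}$.

As in [1], a partition $\mathbf C$ is a surjection $i\mapsto c_i$ from $[N]=\{1,\dots,N\}$ to $[K]$, and
$$
P(K)=\frac1N,\qquad P(\mathbf C|K)=\frac1{K!\,\mathcal S(N,K)}, \tag{2}
$$
where $\mathcal S$ is the Stirling number of the second kind. The cluster parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ are independent, with a fixed prior that has a continuous, strictly positive density on $\Theta$. We write $\pi$ for this prior and for its powers. For $U\subset\Theta^K$ put
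$$
Z_K(U)=\int_U\pi(d\boldsymbol\theta)\sum_{\mathbf C}P(\mathbf C|K)\prod_{i=1}^N\frac{P(x_i|\theta_{c_i})}{q(x_i)},\qquad Z=\sum_{K=1}^NZ_K(\Theta^K). \tag{3}
$$
We call $Z_K(U)$ the *weight* of $U$. The posterior is
$$
P(K,\ \boldsymbol\theta\in U\,|X)=Z_K(U)/Z. \tag{4}
$$
Taking $U=\Theta^K$ gives the distribution $P(K|X)$ of [1], and $\hat K_N$ denotes any of its modes. The quantity $-\log Z$ is the free energy measured from $-\sum_i\log q(x_i)$.

Positive constants $c,C$ may depend on $q$ and $\pi$, and may change from line to line. The word *eventually* means almost surely for all sufficiently large $N$.

## 3. Partition function and equal-weight mixtures

The estimates of this section hold for both families.

### 3.1. First moment identities

The average of $Z_K(U)$ over the data is $\pi(U)$. If the sum in (3) is replaced by the uniform average over all maps $[N]\to[K]$, we obtain
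$$
Y_K(U)=\int_U\pi(d\boldsymbol\theta)\prod_{i=1}^N\frac{f_{\boldsymbol\theta}(x_i)}{q(x_i)},\qquad f_{\boldsymbol\theta}(x)=\frac1K\sum_{\mu=1}^KP(x|\theta_\mu). \tag{5}
$$
A uniform map is onto with probability $p_K\ge1-Ke^{-N/K}$. Thus $Y_K(U)-p_KZ_K(U)$ is non-negative, increases with $U$, and has mean at most $Ke^{-N/K}$. By Markov's inequality and the Borel–Cantelli lemma, eventually
$$
Y_K(U)-e^{-\sqrt N}\le Z_K(U)\le2Y_K(U)\qquad\text{for all }K\le N^{2/5}\text{ and all }U. \tag{6}
$$

Let $\mathcal T=\mathcal T_N$ be an event for the data that holds eventually. The mean of $\mathbb 1_{\mathcal T}Y_K(U)$ is $\int_U\pi(d\boldsymbol\theta)f_{\boldsymbol\theta}^{\otimes N}(\mathcal T)$. Hence, for deterministic sets $U_K$ that may depend on $N$, eventually
$$
\sum_KY_K(U_K)\le N^2\sum_K\int_{U_K}\pi(d\boldsymbol\theta)\,f_{\boldsymbol\theta}^{\otimes N}(\mathcal T). \tag{7}
$$
The same holds for $Z_K$, with $f_{\boldsymbol\theta}^{\otimes N}$ replaced by the law of $X$ given $(K,\boldsymbol\theta)$ under (2).

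### 3.2. Large numbers of clusters

Let $\bar P=\int\pi(d\theta)P(\cdot|\theta)$. The prior charges components whose first coordinate has a larger mean than every true component and no smaller variance. Comparing Laplace transforms shows that $\bar P\ne q$. Choose a set $D$ with $\bar P(D)=q(D)+2a$ and $a>0$. Let $\mathcal T$ be the event that at most $N(q(D)+a)$ data points lie in $D$. It holds eventually.

Under the model with a given partition, the numbers of points that the different clusters put in $D$ are independent. If all clusters have size at most $M$, Hoeffding's inequality gives $\mathcal T$ a probability at most $e^{-2a^2N/M}$.

Since $\mathcal S(j+1,K)\ge K\mathcal S(j,K)$, the prior probability that $M$ prescribed points all have label 1 is
$$
\frac{\mathcal S(N-M+1,K)}{K\,\mathcal S(N,K)}\le K^{-M}.
$$
Let $1\le K_0\le\sqrt N$, $K\ge K_0$ and $M=\lceil e^2N/K_0\rceil$. Then some cluster has at least $M$ points with probability at most $K\binom NMK^{-M}\le Ne^{-M}\le Ne^{-K_0}$. So the model gives $\mathcal T$ a probability at most $2Ne^{-cK_0}$. The version of (7) for $Z_K$ shows that, for any deterministic sequence $K_0$ in this range, eventually
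$$
\sum_{K\ge K_0}Z_K(\Theta^K)\le N^5e^{-cK_0}. \tag{8}
$$

## 4. Theory for known covariance

### 4.1. Order parameters and effective energy

Assign each $\theta_\mu$ to its nearest true centre, breaking ties by index, and let $h_\mu$ be its displacement from that centre. Let $G_\nu$ be the group assigned to $\theta^*_\nu$, and let $k_\nu=|G_\nu|$. We call $k=(k_1,\dots,k_L)$ the *type* of $\boldsymbol\theta$, and $K=\sum_\nu k_\nu$ the *size* of the type. The order parameters are
$$
\delta=\frac kK-w,\qquad b_\nu=\frac1K\sum_{\mu\in G_\nu}h_\mu,\qquad S_\nu=\frac1K\sum_{\mu\in G_\nu}h_\mu h_\mu^T,\qquad v=\frac1K\sum_{\mu}\min(1,|h_\mu|^2). \tag{9}
$$
The second-order Taylor approximation of $f_{\boldsymbol\theta}/q-1$ is
$$
u_{\delta,b,S}(x)=\frac1{q(x)}\sum_{\nu=1}^L\Big[\delta_\nu+b_\nu\cdot\nabla_\theta+\frac12\mathrm{Tr}(S_\nu\nabla_\theta^2)\Big]P(x|\theta)\Big|_{\theta=\theta_\nu^*}, \tag{10}
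$$
which we also denote by $u_{\boldsymbol\theta}$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(q)$. As $\delta$ ranges over vectors with zero sum, $b_\nu$ over $\mathbb R^d$ and $S_\nu$ over symmetric matrices, the functions (10) form a finite-dimensional space $V\subset L^2(q)$ of functions with mean zero. The map $(\delta,b,S)\mapsto u_{\delta,b,S}$ is injective, because the exponentials $e^{\theta_\nu^*\cdot x}$ are linearly independent over the polynomials. So $\|u_{\delta,b,S}\|$ is comparable to the Euclidean norm of $(\delta,b,S)$.

Define
$$
J(\delta)=\min_{b_\nu\in\mathbb R^d,\ S_\nu\succeq0}\|u_{\delta,b,S}\|^2 . \tag{11}
$$
Then $c|\delta|^2\le J(\delta)\le C|\delta|^2$, and $J(t\delta)=t^2J(\delta)$ for $t>0$. The positive definite quadratic form in (11) depends continuously on $w$, so $J$ is jointly continuous in $(w,\delta)$.

The effective energy of a type, and the ground state energy, are
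$$
E_N(k)=\frac N2J\Big(\frac kK-w\Big)+\frac d4K\log\frac NK,\qquad E_N^*=\min_kE_N(k). \tag{12}
$$
This formula is used for $1\le K\le\sqrt N$, and we set $E_N(k)=\infty$ for larger sizes. A type is *$\epsilon$-optimal* if $E_N(k)\le(1+\epsilon)E_N^*$. With $\tilde N=N/\log N$, we have for $K\le\sqrt N$
$$
E_N(k)/\log N\asymp\tilde N|\delta|^2+K. \tag{13}
$$

For irrational $w$, the sequence $\mathcal E=E_N^*$ satisfies
$$
\mathcal E/\log N\to\infty,\qquad \mathcal E=o\big(N^{1/3}(\log N)^{2/3}\big). \tag{14}
$$
The first relation holds because $|\delta|$ is bounded away from zero for bounded $K$. For the second, recall that the return times of a torus rotation to a neighbourhood of the origin have bounded gaps. For each small $a>0$ there is therefore a type with $|k-Kw|\le a$ and $K\sim a^{2/3}\tilde N^{1/3}$. For this type the right side of (13) is at most $3a^{2/3}\tilde N^{1/3}$ when $N$ is large.

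### 4.2. Upper bound on the partition function

Let $\mathcal E$ be any deterministic sequence satisfying (14), and put
$$
\eta=\sqrt{\mathcal E/N},\qquad K_1=30\,\mathcal E/\log N .
$$
Then $K_1\eta\to0$. Fix $\sigma\in(0,1/4)$. In Appendix A we construct a bounded function $\psi_0$ with
$$
\int\psi_0\,q=0,\qquad\int\psi_0\,f_{\boldsymbol\theta}\ge v\quad\text{for all }K,\boldsymbol\theta. \tag{15}
$$
We also construct a linear map $e\mapsto\psi[e]$ from $V$ to bounded functions with
$$
\int\psi[e]\,q=0,\qquad\|\psi[e]\|\le(1+\sigma)\|e\|,\qquad\langle\psi[e],u\rangle=\langle e,u\rangle\quad\text{for all }u\in V. \tag{16}
$$
Let $\mathcal T$ be the event that $|N^{-1}\sum_i\psi_0(x_i)|\le\eta$, and that $|N^{-1}\sum_i\psi[e](x_i)|\le\sigma\eta$ for every unit vector $e\in V$. Hoeffding's inequality, applied to $\psi_0$ and to a basis of $V$, bounds its failure probability by $C_\sigma e^{-c_\sigma\mathcal E}$. This is summable, so $\mathcal T$ holds eventually.

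We first discard most configurations. By (15) and Hoeffding's inequality, there is a constant $A$ such that $f_{\boldsymbol\theta}^{\otimes N}(\mathcal T)\le e^{-4\mathcal E}$ whenever $v>A\eta$. The remaining configurations have prior mass
$$
\pi(v\le A\eta)\le e^K\!\int\pi(d\boldsymbol\theta)\,e^{-Kv/(A\eta)}\le(C\eta^{d/2})^K=C^K\exp\Big(-\frac d4K\log\frac N{\mathcal E}\Big), \tag{17}
$$
since the integral factorises over $\mu$. For large $N$ this is at most $N^{-K/8}$, which is at most $e^{-15\mathcal E/4}$ if $K>K_1$.

Call $\{K\le K_1,\ v\le A\eta\}$ the *core*. By (6), (7), and (8) with $K_0=N^{2/5}$, the total weight outside the core is eventually at most $e^{-3\mathcal E}$.

In the core, $\min(1,|h_\mu|^2)\le Kv\le AK_1\eta\to0$ for every $\mu$. So every component is close to a true centre, and $K^{-1}\sum_\mu|h_\mu|^3=o(\eta)$ uniformly.

Suppose that $u_{\boldsymbol\theta}\ne0$, and take $e=u_{\boldsymbol\theta}/\|u_{\boldsymbol\theta}\|$. The function $\theta\mapsto\int\psi[e]P(\cdot|\theta)$ has third derivatives bounded uniformly in $e$. Taylor's formula and (16) give
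$$
\int\psi[e]\,f_{\boldsymbol\theta}=\|u_{\boldsymbol\theta}\|+o(\eta).
$$
On $\mathcal T$, the empirical mean of $\psi[e]$ thus falls short of its mean under $f_{\boldsymbol\theta}$ by at least $\|u_{\boldsymbol\theta}\|-2\sigma\eta$.

If $\|u_{\boldsymbol\theta}\|\ge A_\sigma\eta$, with $A_\sigma$ a large constant, Hoeffding's inequality bounds the probability of this shortfall by $e^{-4\mathcal E}$. Otherwise $|\delta|=O(\eta)$, so $\int|f_{\boldsymbol\theta}-q|\to0$ uniformly. The variance of $\psi[e]$ under $f_{\boldsymbol\theta}$ is then at most $(1+\sigma)^2+o(1)$, and Bernstein's inequality gives the bound
$$
\exp\Big[-\frac{N(\|u_{\boldsymbol\theta}\|-2\sigma\eta)_+^2}{2(1+2\sigma)^2}\Big].
$$
In all cases, for large $N$ and throughout the core,
$$
f_{\boldsymbol\theta}^{\otimes N}(\mathcal T)\le\exp\Big[-\min\Big(\frac N2\|u_{\boldsymbol\theta}\|^2,\,4\mathcal E\Big)+22\sigma\mathcal E\Big]. \tag{18}
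$$

By definition $\|u_{\boldsymbol\theta}\|^2\ge J(\delta)$. Moreover, $K$ and $K\log(\mathcal E/K)$ are $o(\mathcal E)$ uniformly for $K\le K_1$. Multiplying (17) and (18) therefore gives, uniformly in $k$,
$$
\int_{\text{core, type }k}\pi(d\boldsymbol\theta)\,f_{\boldsymbol\theta}^{\otimes N}(\mathcal T)\le\exp\big[-\min(E_N(k),4\mathcal E)+23\sigma\mathcal E\big]. \tag{19}
$$

### 4.3. The variational principle

Let $w$ be irrational, and take $\mathcal E=E_N^*$. In Appendix B we construct trial configurations of a minimising type. They show that, almost surely,
$$
\log Z\ge-(1+o(1))E_N^*. \tag{20}
$$

There are at most $N^L=e^{o(E_N^*)}$ types in the core. Summing (19) and using (6) and (7), we find that eventually $Z\le e^{-(1-24\sigma)E_N^*}$. In the same way, for $\epsilon\in(0,1]$, the configurations that lie outside the core or whose type is not $\epsilon$-optimal eventually have total weight at most $e^{-(1+\epsilon-24\sigma)E_N^*}$. Since $\sigma$ is arbitrary, we have proved the following.

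**Theorem 1.** *Let the covariance be known and $w$ irrational. Then $-\log Z/E_N^*\to1$ almost surely. For each $\epsilon\in(0,1]$, eventually*
$$
P\Big(E_N(k)\le(1+\epsilon)E_N^*\ \text{ and }\ \max_\mu|h_\mu|\le\epsilon\ \Big|\,X\Big)\ge1-e^{-\epsilon E_N^*/2}.
$$

By (14), the exceptional probability is eventually smaller than $1/N$. So $\hat K_N$ is eventually the size of an $\epsilon$-optimal type.

### 4.4. Rational proportions

For completeness, let $w$ be rational, with least common denominator $Q$. Apply Section 4.2 with $\mathcal E=(\log N)^2$ and $\sigma=1/100$, so that $K_1=30\log N$. By (18), up to a total weight $e^{-\mathcal E}$, only core configurations with $\|u_{\boldsymbol\theta}\|\le3\eta$ contribute. These have $|\delta|,|b|\le C\eta$. A nonzero $\delta$ has norm at least $1/(KQ)\gg\eta$, so $\delta=0$ and $Q$ divides $K$.

In each group, all displacements lie in a ball of radius $\sqrt{AK\eta}$. Given the others, the last one lies in a ball of radius $CK\eta$. There are at most $L^K$ assignments to groups, so the prior mass at size $K$ is at most $N^{-d(K+L)/4}(\log N)^{CK}$. The sum over $K\ge2Q$ is at most $N^{-d(2Q+L)/4+o(1)}$.

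Appendix B shows that $Y_Q(\Theta^Q)\ge N^{-d(Q+L)/4}/\log N$ with probability tending to one. By (6) and Markov's inequality, $P(K=Q|X)\to1$ in probability. Together with Theorem 1, this shows that for known covariance the posterior is consistent for $L$ if and only if all proportions are equal.

## 5. Application of the theory to the number of clusters

In this section the covariance is known and $w$ is irrational. Put
$$
n=L-1,\qquad\gamma=\frac{L-1}{3L-1},\qquad R=R_N=\Big(\frac N{\log N}\Big)^{\gamma},
$$
so that $\tilde N=R^{3+2/n}$.

### 5.1. Growth rate

For $a\ge0$, consider the condition that there is $c_a>0$ with
$$
|Kw-k|\ge c_aK^{-1/n-a}\qquad\text{for all types }k. \tag{21}
$$
By the Borel–Cantelli lemma, almost every $w$ satisfies (21) for all $a>0$. By Schmidt's theorem [13], so does every $w$ whose entries are algebraic and linearly independent over $\mathbb Q$.

Assume (21) for all $a>0$. Dirichlet's theorem, applied to $w_1,\dots,w_n$, gives a type with $K\le R$ and $|Kw-k|\le CR^{-1/n}$. Condition (21) forces $K\ge R^{1-o(1)}$ for this type, so $E_N^*/\log N\le R^{1+o(1)}$ by (13).

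Every 1-optimal type therefore satisfies
$$
K\le R^{1+o(1)},\qquad c_a^2R^{3+2/n}K^{-2-2/n-2a}\le R^{1+o(1)}.
$$
As $a$ is arbitrary, $K=R^{1+o(1)}$. If (21) holds with $a=0$, every factor $R^{o(1)}$ in this argument is a constant. Theorem 1 now gives the following.

**Theorem 2.** *Let the covariance be known. If (21) holds for all $a>0$, then for each $\epsilon>0$, almost surely,*
$$
P\big(N^{\gamma-\epsilon}\le K\le N^{\gamma+\epsilon}\,\big|X\big)\to1 .
$$
*If (21) holds with $a=0$, then $E_N^*\asymp R_N\log N$ and $P(cR_N\le K\le CR_N|X)\to1$ almost surely.*

The exponent does not depend on the dimension, on the prior $\pi$ or on the separation of the clusters. It is $1/5$ for two true clusters and $1/4$ for three.

### 5.2. Two true clusters and continued fractions

Let $L=2$. Then $J(\delta)=J_\pm\delta_1^2$, where the constant $J_\pm>0$ depends on the sign of $\delta_1$. We use standard facts about continued fractions [14].

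Suppose first that $w_1$ has bounded partial quotients, which is condition (21) with $a=0$. Every 1-optimal type has $K\asymp R$, and $E_N^*\asymp R\log N=N/R^4$. Such a type can be improved in two situations.

* If $k_1/K$ is not reduced, reducing it at least halves $K$. This lowers the energy by at least $cR\log N$.
* If a fraction with denominator at most $K$ lies strictly between $w_1$ and $k_1/K$, it differs from $k_1/K$ by at least $K^{-2}$. Passing to it lowers the first term of (12) by at least $cN/K^4$, and does not increase the second.

In either case the gain is at least $cE_N^*$, which is impossible for an $\epsilon$-optimal type with $\epsilon<c$. For such a type, $k_1/K$ is therefore reduced and adjacent to $w_1$ in the Farey sequence of order $K$. Every such fraction is a convergent or an intermediate fraction of $w_1$.

Now let $w_1$ be any irrational number, and let $r_j$ be the denominators of its convergents. The error of the $j$th convergent lies between $1/(2r_jr_{j+1})$ and $1/(r_jr_{j+1})$. The irrationality exponent of $w_1$ is $\omega=1+\limsup_j\log r_{j+1}/\log r_j\in[2,\infty]$. With $T_j=r_j^2r_{j+1}^3$ we have
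$$
\limsup_j\frac{\log r_{j+1}}{\log T_j}=\beta,\qquad\beta=\frac{\omega-1}{3\omega-1},
$$
where $\beta=1/3$ if $\omega=\infty$.

If $T_{j-1}\le\tilde N<T_j$, we use the $j$th convergent in (13). Every 1-optimal type then has
$$
K\le C\big(r_j+r_{j+1}\tilde N/T_j\big)\le N^{\beta+o(1)} .
$$

For $\omega=2$, Theorem 2 shows that this exponent is attained. For $\omega>2$, take $j$ along a sequence that attains the limit superior, so that $r_{j+1}/r_j\to\infty$. Choose $N$ with $\tilde N\sim BT_j$, where $B$ is a large constant. For the $(j+1)$st convergent, $\tilde N\delta_1^2+K\le2r_{j+1}$ when $j$ is large.

A fraction with $K\le r_{j+1}/2$ either equals the $j$th convergent or differs from it by at least $1/(Kr_j)$. In both cases $|\delta_1|\ge1/(2r_jr_{j+1})$, so $\tilde N\delta_1^2\ge Br_{j+1}/5$. For large $B$, every 1-optimal type therefore has $K>r_{j+1}/2=N^{\beta+o(1)}$. We have proved the following.

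**Theorem 3.** *Let the covariance be known, $L=2$ and $w_1$ irrational. The following hold almost surely.*

*(a) If $w_1$ has bounded partial quotients, then with posterior probability tending to one, $K\asymp(N/\log N)^{1/5}$ and $K$ is the denominator of a convergent or an intermediate fraction of $w_1$. In particular, for $w_1=(\sqrt5-1)/2$,*
$$
P(K\text{ is a Fibonacci number}\,|X)\to1 .
$$

*(b) If $w_1$ has irrationality exponent $\omega\in[2,\infty]$, then*
$$
\limsup_{N\to\infty}\frac{\log\hat K_N}{\log N}=\frac{\omega-1}{3\omega-1}.
$$

### 5.3. Limit law for random proportions

We now fix the centres, draw $w$ from a probability density on the simplex, and then sample the data from (1). Write $J_w$ for (11), and identify $y\in\mathbb R^n$ with the vector $(y,-\sum_jy_j)\in\mathbb R^L$. For $t>0$ define
$$
\Psi_w(y,t)=\frac{J_w(y)}{2t^2}+\frac{dL}{2(3L-1)}\,t. \tag{22}
$$
Let a prime denote the first $n$ coordinates of a vector. Each type corresponds to a point of the unimodular lattice
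$$
\Lambda_N(w)=\big\{(y,t)=\big(R^{1/n}(k'-Kw'),\,K/R\big):\ (k',K)\in\mathbb Z^L\big\}.
$$
Since $\log(N/R)/\log N\to2L/(3L-1)$, substitution in (12) gives
$$
\frac{E_N(k)}{R\log N}=\Psi_w(y,t)+o(1), \tag{23}
$$
uniformly for bounded $t>0$. The left side is always at least $dt/8$. Conversely, a lattice point with bounded $\Psi_w$ has $|\delta|\le CR^{-1-1/n}$ and $K\le CR$, so for large $N$ it is a type of finite energy. These statements are locally uniform in $w$.

Let $\Lambda$ be independent of $w$, and distributed according to the invariant probability measure on unimodular lattices in $\mathbb R^L$. The equidistribution theorem for expanding horospheres states that, when $w'$ has a density, $(w,\Lambda_N(w))$ converges in law to $(w,\Lambda)$. This is [15, Theorem 4], after passing to dual lattices.

A sublevel set of $\Psi_w$ lies in a bounded cone $\{|y|\le Ct,\ 0<t\le C\}$. It contains finitely many lattice points, so $\Psi_w$ attains its minimum on $\Lambda\cap\{t>0\}$.

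The minimiser is almost surely unique. Indeed, distinct points of $\Lambda$ almost surely have distinct last coordinates. Along the measure-preserving flow $(y,t)\mapsto(e^{-s/n}y,e^st)$, the difference of the values of $\Psi_w$ at two such points has the form $a_1e^{-(2+2/n)s}+a_2e^s$ with $a_2\ne0$. It vanishes for at most one $s$. There are countably many pairs, so ties have probability zero by Fubini's theorem. We write $t(w,\Lambda)$ for the last coordinate of the minimiser.

By Skorokhod's representation we may suppose, when computing laws, that $(w_N,\Lambda_N(w_N))\to(w,\Lambda)$ almost surely, where each $w_N$ has the law of $w$. The closure of the cone meets $\{t=0\}$ only at the origin, and nonzero points of a convergent sequence of lattices stay away from the origin. Hence the lattice points with bounded $\Psi_{w_N}$ remain in a compact subset of $\{t>0\}$, where $\Psi$ is jointly continuous.

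The unique minimum is separated by a gap from the next value. By (23), there is thus a random $\epsilon>0$ such that, for all large $N$, exactly one type is $\epsilon$-optimal, and its size satisfies $K/R\to t(w,\Lambda)$. In particular,
$$
\lim_{\epsilon\to0}\liminf_{N\to\infty}\mathrm{Prob}(\text{exactly one type is }\epsilon\text{-optimal})=1 .
$$
Theorem 1 applies to almost every $w$, and dominated convergence gives the following.

**Theorem 4.** *Let the covariance be known, and let $w$ have a density on the simplex. Under the joint law of $w$ and the data, $P(K=\hat K_N|X)\to1$ in probability, and*
$$
\frac{\hat K_N}{(N/\log N)^{(L-1)/(3L-1)}}\longrightarrow t(w,\Lambda)\qquad\text{in distribution}.
$$

## 6. Theory for unknown covariances

When covariances are inferred, a spread in the means can be compensated by smaller covariances. This consequence of the heat equation is well known in the theory of mixtures [16]. It allows components to lie between the true clusters, so the argument of Section 4.2 no longer applies. We replace it by two approximation results.

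The first is proved in Appendix C. There is a compact set $\Theta_0\subset\Theta$ such that, for each even $\ell\ge2$, some $\boldsymbol\theta\in\Theta_0^K$ satisfies
$$
K\le C\ell^{3d+2},\qquad\int|f_{\boldsymbol\theta}-q|\le Ce^{-c\ell}. \tag{24}
$$
Take $\ell\asymp\log N$ so that the error is at most $N^{-4}$. Let $U$ consist of the configurations obtained by moving each $\theta_\mu$ by at most $N^{-4}$. Then $\pi(U)\ge e^{-CK\log N}$, and $\int|f_{\boldsymbol\theta}^{\otimes N}-q^{\otimes N}|\le CN^{-3}$ on $U$. The mean of $|Y_K(U)/\pi(U)-1|$ is thus at most $CN^{-3}$, so eventually $Y_K(U)\ge\pi(U)/2$. By (6), eventually
$$
Z\ge\exp\big[-C(\log N)^{3d+3}\big]. \tag{25}
$$
Comparison with (8) excludes all $K$ beyond a large multiple of $(\log N)^{3d+3}$.

For the second result, project $\mathbb R^d$ on a line on which the $L$ true components remain distinct. A generic line has this property. Let $F_q$ and $F_{\boldsymbol\theta}$ be the distribution functions of the projections of $q$ and $f_{\boldsymbol\theta}$. Appendix D shows that, for all large $\kappa$ and all $K\le\kappa$,
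$$
\sup|F_{\boldsymbol\theta}-F_q|\le e^{-\kappa^7/4}\quad\Longrightarrow\quad\max_\nu\ \min_{j\in\mathbb Z}\Big|w_\nu-\frac jK\Big|\le Ce^{-c\kappa^{1/10}}. \tag{26}
$$
Suppose that some $w_\nu$ is irrational with finite irrationality exponent. Then $|w_\nu-j/K|\ge c\kappa^{-C}$, so the conclusion of (26) is impossible for large $\kappa$. With $\kappa=(\log N)^{1/7}$, every configuration with $K\le\kappa$ therefore has $\sup|F_{\boldsymbol\theta}-F_q|>N^{-1/4}$.

Let $\mathcal T$ be the event that the empirical distribution function of the projected data is within $N^{-1/4}/2$ of $F_q$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\mathcal T$ holds eventually, and $f_{\boldsymbol\theta}^{\otimes N}(\mathcal T)\le2e^{-\sqrt N/2}$ for all these configurations. By (6) and (7), their weight is negligible compared with (25). We obtain the following.

**Theorem 5.** *Let the covariances be unknown. For every $w$ there is a constant $C$ such that, almost surely,*
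$$
P\big(K\le C(\log N)^{3d+3}\,\big|X\big)\to1 .
$$
*If some $w_\nu$ is irrational with finite irrationality exponent, as is the case for almost all $w$, then also $P(K>(\log N)^{1/7}|X)\to1$ almost surely.*

## 7. Discussion

The uniform prior on partitions makes a strong assumption about cluster sizes, and the posterior compensates by duplicating components. For known covariance, each additional component costs $\frac d4\log(N/K)$ to leading order, while an error $\delta$ in the proportions costs $\frac N2J(\delta)$. For irrational proportions the balance of these two terms determines $K$ through the arithmetic of $w$. For random proportions the posterior becomes certain of one value of $K$, and that value diverges with $N$. A sharply peaked $P(K|X)$ is therefore no evidence that the number of populations has been found.

Our results concern the marginal posterior of $K$, which corresponds to inverse temperature one in [1], at fixed dimension and fixed separation. They do not cover the joint MAP estimator of $(\mathbf C,K)$ used in the numerical experiments of [1]. That estimator is a zero-temperature object, for which duplicating a component is not free. For unknown covariances, Theorem 5 shows that $\log K\asymp\log\log N$ for almost all $w$. We have not optimised its two exponents, and the true power of $\log N$ remains open.

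## Appendix A. Bounded test functions

Let $\chi(\theta)=\prod_{j=1}^d\sin\theta^{(j)}/\theta^{(j)}$ be the characteristic function of the uniform law on $[-1,1]^d$. It satisfies $\chi(0)=1$ and $1-\chi(\theta)\ge c\min(1,|\theta|^2)$. For a large constant $C$, the function
$$
g(\theta)=C\prod_{\nu=1}^L\big(1-\chi(\theta-\theta_\nu^*)\big)
$$
vanishes at the true centres and is at least $\min(1,\min_\nu|\theta-\theta_\nu^*|^2)$. It has the form $\int e^{i\xi\cdot\theta}\alpha(d\xi)$, where $\alpha$ is a finite complex measure with compact support. The function
$$
\psi_0(x)=\mathrm{Re}\int e^{i\xi\cdot x+|\xi|^2/2}\alpha(d\xi)
$$
is bounded and satisfies $\int\psi_0P(\cdot|\theta)=g(\theta)$. This gives (15).

For $e\in V$, let $\mathsf T_re$ be the function $e\,\mathbb 1_{|x|\le r}$ minus its mean under $q$. It is bounded, and $\mathsf T_re\to e$ in $L^2(q)$ as $r\to\infty$, uniformly on the unit sphere of $V$. Let $\mathsf P$ be the orthogonal projection on $V$. For large $r$, the map $\mathsf P\mathsf T_r$ is invertible on $V$, and $\psi[e]=\mathsf T_r(\mathsf P\mathsf T_r)^{-1}e$ satisfies (16).

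## Appendix B. Lower bounds on the partition function

Let $\eta\to0$, and consider configurations with
$$
|\delta|\le C\eta,\qquad|b|\le C\eta,\qquad\max_\mu|h_\mu|^2\le C\eta. \tag{B.1}
$$
Put $\lambda_{\boldsymbol\theta}=\log(f_{\boldsymbol\theta}/q)$. We claim that, uniformly,
$$
|\lambda_{\boldsymbol\theta}(x)|\le C\eta(1+|x|^2),\qquad\int q\,\lambda_{\boldsymbol\theta}=-\frac12\|u_{\boldsymbol\theta}\|^2+o(\eta^2). \tag{B.2}
$$
The ratio $f_{\boldsymbol\theta}(x)/q(x)$ is a convex combination of the numbers
$$
\Big(1+\frac{\delta_\nu}{w_\nu}\Big)\frac1{k_\nu}\sum_{\mu\in G_\nu}e^{h_\mu\cdot(x-\theta_\nu^*)-|h_\mu|^2/2}.
$$
The average of $h_\mu$ over each group is $O(\eta)$. Jensen's inequality from below and Hoeffding's lemma from above give the first claim.

Taylor's formula gives $\|e^{\lambda_{\boldsymbol\theta}}-1-u_{\boldsymbol\theta}\|=O(\eta^{3/2})$, and the first claim gives $\|e^{\lambda_{\boldsymbol\theta}}-1-\lambda_{\boldsymbol\theta}\|=O(\eta^2)$. The second claim now follows from
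$$
0=\int q\,(e^{\lambda_{\boldsymbol\theta}}-1)=\int q\,\lambda_{\boldsymbol\theta}+\frac12\|\lambda_{\boldsymbol\theta}\|^2+O(\eta^3).
$$

Let $U$ be a deterministic set of configurations satisfying (B.1), and let $\bar\lambda$ be the average of $\lambda_{\boldsymbol\theta}$ under $\pi(\cdot|U)$. Jensen's inequality gives
$$
\log Y_K(U)\ge\log\pi(U)+\sum_{i=1}^N\bar\lambda(x_i). \tag{B.3}
$$

*Irrational proportions.* Let $k$ minimise $E_N$, and let $\eta=\sqrt{E_N^*/N}$. Then $K\le CE_N^*/\log N$ and $|\delta|\le C\eta$. Since $w$ is irrational, $K\to\infty$ and $k_\nu\sim w_\nu K$. Let $(b^*,S^*)$ attain the minimum in (11). Both are $O(\eta)$.

Put $j_\nu=\lfloor k_\nu/(2d)\rfloor$. In group $\nu$, take $j_\nu$ copies of each column of $(KS_\nu^*/(2j_\nu))^{1/2}$ and $j_\nu$ copies of its negative. Complete this list to $k_\nu$ vectors with zeros, and add $Kb_\nu^*/k_\nu$ to every vector. The resulting displacements satisfy (B.1), with $b=b^*$ and $S=S^*+O(\eta^2)$.

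Let $U$ consist of all perturbations of these displacements by vectors in $[-\rho,\rho]^d$, where $\rho=\sqrt\eta/\log N$, subject to one constraint: in each group, every coordinate of the sum of the perturbations has modulus at most $\eta$. On $U$ we have (B.1), with $b=b^*+o(\eta)$ and $S=S^*+o(\eta)$. Hence $\|u_{\boldsymbol\theta}\|^2=J(\delta)+o(\eta^2)$.

A sum of independent centred uniform variables is symmetric and unimodal. The constraint therefore retains a fraction at least $\min(1,\eta/(K\rho))^{dL}\ge N^{-dL}$ of the volume. It follows that
$$
\log\pi(U)\ge dK\log\rho-CK-dL\log N\ge-\frac d4K\log\frac NK-o(E_N^*),
$$
where we used $K\le E_N^*$, $K\log\log N=o(E_N^*)$ and (14).

By (B.2), the variables $\bar\lambda(x_i)/\eta$ have uniformly exponential tails. For fixed $a\in(0,1)$, Bernstein's inequality shows that $\sum_i\bar\lambda(x_i)$ deviates from its mean by more than $aE_N^*$ with probability at most $2e^{-ca^2E_N^*}$. This is summable. The mean is $-\frac N2J(\delta)+o(E_N^*)$. Now (B.3) and (6) give (20).

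*Rational proportions.* Take $k=Qw$ and $\eta=N^{-1/2}$. In each group, let all displacements but one range over the ball of radius $N^{-1/4}$. Let the last lie within $N^{-1/2}$ of minus their sum. This set $U$ satisfies (B.1), and $\pi(U)\ge cN^{-d(Q+L)/4}$. By (B.2), the sum in (B.3) has bounded mean and variance. This gives the bound used in Section 4.4.

## Appendix C. Equal-weight approximation with free covariances

We use Kane's theorem [9, Theorem 4] in the following form. Let $G$ be a Borel probability measure on a path-connected space. Let $W$ be a space of bounded continuous functions that contains the constants and has dimension $M+1\ge2$. Suppose that $\sup H\le\mathcal K\int H\,dG$ for every non-negative $H\in W$. Then for each integer $K>(M-1)(\mathcal K+1)$ there are $K$ points, not necessarily distinct, whose uniform measure integrates every $H\in W$ as $G$ does.

Choose $s_0>0$ such that $\Gamma_\nu=\Sigma_\nu^*-s_0I\succ0$ for all $\nu$. For $y\in\mathbb R^d$ and $0\le\tau\le1$ put
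$$
\vartheta_\nu(y,\tau)=\big(m_\nu^*+\Gamma_\nu^{1/2}y,\ \Sigma_\nu^*-\tau\Gamma_\nu\big)\in\Theta .
$$
Let $W$ consist of the functions $H(\theta)=\int p(x)P(x|\theta)\,dx$, where $p$ is a polynomial of degree at most $\ell$. Its dimension is at most $(\ell+1)^d$. Each $h=H\circ\vartheta_\nu$ is a polynomial of degree at most $\ell$ that satisfies $\partial_\tau h+\frac12\Delta_yh=0$.

We construct $G$ from a variant of the mean value formula on heat balls [17]. Let $\Phi_\tau(y)=\mathcal N(y|0,\tau I)$, and fix $0<a<\min_\nu\Phi_1(\Gamma_\nu^{-1/2}m_\nu^*)$. Let $B$ be the closure of $\{0<\tau\le1,\ \Phi_\tau(y)\ge a\tau\}$. Its slices are the balls
$$
B_\tau=\{|y|^2\le(d+2)\tau\log(r/\tau)\},\qquad r=(\Phi_1(0)/a)^{2/(d+2)}>1.
$$
The bound on $|y|^2$ is concave in $\tau$, so $B$ is a convex body. Each $\vartheta_\nu(B)$ contains $(0,s_0I)$. Thus $\Theta_0=\bigcup_\nu\vartheta_\nu(B)$ is compact and path-connected.

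Put $\mathcal I(\tau)=\int_{B_\tau}h\,(\Phi_\tau-a\tau)\,dy$. As $\tau\to0$, the radius of $B_\tau$ tends to zero and is much larger than $\sqrt\tau$, so $\mathcal I(\tau)\to h(0,0)$. Since $\Phi_\tau-a\tau$ vanishes on $\partial B_\tau$, Green's identity gives
$$
\mathcal I'(\tau)=-a\int_{B_\tau}h-\frac12\int_{\partial B_\tau}h\,|\nabla\Phi_\tau|.
$$
Integrating over $\tau$, we obtain
$$
h(0,0)=a\int_Bh+\frac12\int_0^1\!d\tau\int_{\partial B_\tau}h\,|\nabla\Phi_\tau|+\int_{B_1}h\,(\Phi_1-a).
$$
The right side is the integral of $h$ against a positive measure $G_0$ on $B$, which dominates $a$ times Lebesgue measure. Taking $h=1$ shows that $G_0$ has mass one. Let $G$ be the mixture, with weights $w_\nu$, of the images of $G_0$ under $\vartheta_\nu$. Then $\int H\,dG=\int p\,q$.

Markov's polynomial inequality on a convex body [18] states that $\sup_B|\nabla h|\le C\ell^2\sup_B|h|$. If $h\ge0$ on $B$, it follows that $h\ge\frac12\sup_Bh$ on a copy of $B$ shrunk by a factor $c/\ell^2$ towards a maximum point. Hence $\sup_{\Theta_0}H\le C\ell^{2d+2}\int H\,dG$ whenever $H\ge0$ on $\Theta_0$. Kane's theorem gives $K\le C\ell^{3d+2}$ points of $\Theta_0$ for which $f_{\boldsymbol\theta}$ and $q$ have the same moments up to degree $\ell$.

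The step from moments to densities is standard (compare [19]). The absolute moments of order $\ell$ are at most $(C\sqrt\ell)^\ell$. So the two characteristic functions differ at $\xi$ by at most $(C|\xi|/\sqrt\ell)^\ell$, which is at most $e^{-\ell}$ for $|\xi|\le c\sqrt\ell$. Both are bounded by $e^{-s_0|\xi|^2/2}$. Fourier inversion gives $\sup|f_{\boldsymbol\theta}-q|\le Ce^{-c\ell}$. Integrating over $|x|\le\sqrt\ell$, and using Gaussian tails outside this ball, proves (24).

## Appendix D. Obstruction to approximation with few components

We prove (26) by an argument in the spirit of Hardy's uncertainty principle [20]. After projection, write
$$
f_{\boldsymbol\theta}-q=\sum_{j=1}^{K+L}a_j\,\mathcal N(\cdot|m_j,s_j),
$$
where each $a_j$ is $1/K$ or one of the $-w_\nu$. Thus $\sum_j|a_j|=2$. For a set $I$ of indices and complex $z$, define
$$
M_I(z)=\sum_{j\in I}a_je^{m_jz+s_jz^2/2}.
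$$
We write $M$ for the sum over all indices, and we assume the hypothesis of (26).

*Bounds on the parameters.* Outside a centred interval of length $C\sqrt{\log\kappa}$, the density $f_{\boldsymbol\theta}$ has mass at most $1/(2\kappa)$. Each of its components thus has mass at least $1/2$ inside this interval. Hence $|m_j|,\sqrt{s_j}\le\varrho$ for all $j$, with $\varrho=C\sqrt{\log\kappa}$. It follows that
$$
|F_{\boldsymbol\theta}(x)-F_q(x)|\le\min\big(e^{-\kappa^7/4},\ e^{-(|x|-\varrho)_+^2/(2\varrho^2)}\big).
$$
We bound this minimum by the geometric mean and use $M(z)=-z\int e^{zx}(F_{\boldsymbol\theta}-F_q)\,dx$. With $T=\kappa^{3.3}$, this gives
$$
|M(z)|\le e^{-\kappa^7/8+C\varrho^2T^2}\le e^{-\kappa^7/9}\qquad\text{for }|z|\le T. \tag{D.1}
$$

*Separation of variances.* Put $\zeta=\kappa^{-3.2}$. Let $s$ be the midpoint of a gap of length at least $2\zeta$ between consecutive variances. Let $I=\{j:s_j>s\}$ and $g(z)=e^{-sz^2/2}M_I(z)$. On the circle $|z|=T$,
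$$
|g(z)|\le3\exp\big(\varrho T-\zeta|\mathrm{Re}\,z^2|/2\big).
$$
Where $\mathrm{Re}\,z^2\le0$, this follows from the definition of $M_I$. Where $\mathrm{Re}\,z^2\ge0$, it follows from $M_I=M-M_{I^c}$ and (D.1).

The function $\log|g|$ is subharmonic, and the normalised Poisson kernel is at least $1/3$ for $|z|\le T/2$. In that disc, therefore,
$$
\log|g|\le\log3+\varrho T-c\zeta T^2\le-c\kappa^{3.4}.
$$
With $T_1=\kappa^{1.1}$, we obtain $|M_I(z)|\le e^{-\kappa^3}$ for $|z|\le T_1$.

Cut the ordered variances at all such gaps. This splits the indices into blocks. Taking differences, every block $I$ satisfies
$$
|M_I(z)|\le2e^{-\kappa^3}\qquad\text{for }|z|\le T_1. \tag{D.2}
$$
The variances within a block differ by at most $2\zeta(K+L)\le4/T_1^2$.

*Separation of means.* Fix a true component, with weight $w_\nu$, mean $m^*$ and variance $s^*$, and let $I$ be its block. For large $\kappa$, any other true component in $I$ has variance $s^*$, and hence a different mean. By the pigeonhole principle there are points $m_-<m^*<m_+$, within distance one of $m^*$, with two properties. No other true mean of the block lies between them, and no mean of the block lies within $c/\kappa$ of either.

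For $m=m_\pm$, let $I_\pm=\{j\in I:m_j>m\}$ and $g(z)=e^{-mz-s^*z^2/2}M_{I_\pm}(z)$. On the circle $|z|=T_1$,
$$
|g(z)|\le Ce^{-c|\mathrm{Re}\,z|/\kappa}.
$$
Where $\mathrm{Re}\,z\le0$ this is direct. Where $\mathrm{Re}\,z\ge0$ it follows from $M_{I_\pm}=M_I-M_{I\setminus I_\pm}$ and (D.2).

Subharmonicity gives $|M_{I_\pm}(0)|\le Ce^{-cT_1/\kappa}=Ce^{-c\kappa^{1/10}}$. Finally, $M_{I_-}(0)-M_{I_+}(0)=j/K-w_\nu$ for some integer $j$. This proves (26).
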